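# The Choice of the Worst Case in Distributionally Robust Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** A distributionally robust variational inequality (DRVI) couples a random mapping $\Phi$ with a scalar function $\phi$ that decides which distribution is the worst. We ask which $\phi$ keep the problem monotone for every ambiguity set. Suppose that $\Phi$ is monotone and locally Lipschitz in the decision $x$, and that at each $x$ its values affinely span at least three dimensions. Assuming no regularity of $\phi$ in $x$, we show that monotonicity is kept if and only if, after a normalization of $\phi$, we have $\Phi=\nabla_x\phi+\phi\,b(x)+a(x)$ with deterministic vector fields $a$ and $b$. Hence, for affine $\Phi$ whose constant term can vary in three directions independently of the matrix, a suitable $\phi$ exists exactly when the skew-symmetric part of the matrix is deterministic. We then weaken the requirement in two ways. For a single polyhedral ambiguity set and generic affine data in dimension at least three, a monotone DRVI is the stochastic variational inequality of one fixed distribution. For strongly monotone linear complementarity problems with bounded data and one uncertain factor in the matrix, an explicit $\phi$ gives at most one solution for every ambiguity set. There is a problem with two factors for which no function does so.

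**Keywords** Distributional robustness, variational inequalities, monotonicity, worst-case distribution, linear complementarity problems, stochastic games

**Mathematics Subject Classification (2020)** 90C33, 90C15, 47H05

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be closed and convex, with normal cone $\mathcal N_X$. Let $\Phi(x,\xi)\in\mathbb R^n$ depend on a random vector $\xi$ whose distribution is only known to lie in a set $\mathfrak M$. Sun, Shapiro and Chen [10] introduced the DRVI

$$0\in\mathbb E_P[\Phi(x,\xi)]+\mathcal N_X(x),\tag{1}$$

$$P\in\arg\max_{Q\in\mathfrak M}\mathbb E_Q[\phi(x,\xi)].\tag{2}$$

In distributionally robust optimization, $\phi$ is the objective and $\Phi$ is its gradient. Convexity of the scenario objectives then passes to the worst-case objective, whatever $\mathfrak M$ is. A general equilibrium problem has no objective, so the modeler must supply $\phi$. Remark 1 of [10] draws attention to this choice and illustrates it by examples. We ask whether $\phi$ can be chosen so that monotonicity is inherited for every $\mathfrak M$, and how much freedom this leaves.

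Earlier work gives sufficient conditions and counterexamples for a prescribed $\phi$. The condition in [10, Proposition 3] forces $\Phi=\nabla_x\phi$ in (1)–(2). Wang et al. [11] show by example that risk aversion can destroy strong monotonicity of a game. They also prove that it is preserved for costs $k_i(x_i,\xi)+\beta_i(x)$ with convex $k_i$ and a strongly monotone deterministic part. Pantazis, Franci and Grammatico [7] give sufficient conditions for Wasserstein balls, including this separable form. Horwitz et al. [6] obtain strong monotonicity of risk-sensitive preference games when a regularizer dominates the effect of risk. The algorithm of [1] is analysed under a monotonicity assumption.

We know of no earlier characterization of the admissible $\phi$, but two results from other fields are related. Saks and Yu [8] show that a monotone mapping with finitely many values on a convex domain is a selection of a convex subdifferential. This concerns scenarios $\Phi(\cdot,\xi)$ that are constant in $x$. Osband's principle [5] ties the gradient of a smooth consistent loss to an identification function through a matrix factor. Here no loss is minimized, and differentiability of the normalized $\phi$ is a conclusion.

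We prove the following.

- For monotone, locally Lipschitz $\Phi$ whose values at each $x$ affinely span at least three dimensions, the functions $\phi$ that preserve monotonicity for all ambiguity sets are exactly those for which, after normalization,
$$\Phi(x,\xi)=\nabla_x\phi(x,\xi)+\phi(x,\xi)\,b(x)+a(x)\tag{3}$$
almost everywhere. Three cannot be lowered to two. The theorem has a version for several decision makers, and gives explicit criteria for affine problems and for games.
- For one fixed polyhedral ambiguity set, a nonintegrability condition on $\Phi$ forces every monotone DRVI to reduce to a single distribution. This applies almost surely to the sample average approximation (SAA) with spectral risk measures, for affine problems in dimension at least three whose matrix has a density.
- For strongly monotone linear complementarity problems with bounded data, uniqueness of the solution for all ambiguity sets can be arranged when the matrix has one uncertain factor. It can be impossible when the matrix has two.

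Section 2 formulates the problem and section 3 gives the characterization. Section 4 treats polyhedral sets and the SAA, and section 5 treats a fixed feasible set. Two lemmas are proved in the Appendix.

## 2 Formulation of the design problem

We use the multivariate DRVI of [10, Definition 1]. Let $U\subseteq\mathbb R^n$ be nonempty, open and convex, let $\Xi\subseteq\mathbb R^\ell$, and let $\Phi=(\Phi_1,\dots,\Phi_r)$ with $\Phi_i:U\times\Xi\to\mathbb R^{n_i}$ and $\sum_i n_i=n$. Throughout, $\Phi$ is locally Lipschitz in $x$ for each $\xi$, and measurable in $\xi$. The functions $\phi_i:U\times\Xi\to\mathbb R$ are measurable in $\xi$ and *arbitrary in $x$*.

An ambiguity set $\mathfrak M_i$ is any nonempty set of probability measures under which $\Phi_i(x,\cdot)$ and $\phi_i(x,\cdot)$ are integrable for every $x$. Write $\mathbb E_P[\Phi]=(\mathbb E_{P_1}[\Phi_1],\dots,\mathbb E_{P_r}[\Phi_r])$ and

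$$\mathfrak F(x):=\Big\{\mathbb E_P[\Phi(x,\xi)]:\ P_i\in\arg\max_{Q\in\mathfrak M_i}\mathbb E_Q[\phi_i(x,\xi)],\ i=1,\dots,r\Big\}.\tag{4}$$

The DRVI on $X\subseteq U$ is the inclusion $0\in\mathfrak F(x)+\mathcal N_X(x)$, and by a solution we mean the point $x$. A multifunction is *$m$-monotone* if $(w-u)^\top(y-x)\ge m\|y-x\|^2$ whenever $u$ is a value at $x$ and $w$ is a value at $y$. Monotone means $0$-monotone.

**Definition 1** The tuple $\phi=(\phi_1,\dots,\phi_r)$ is a *monotone design* for $\Phi$ if $\mathfrak F$ is monotone on $U$ for every choice of ambiguity sets.

*Remark 1* In [10], monotonicity refers to the joint mapping in $(x,P)$. That property and the optimality of the worst-case distributions together imply monotonicity of $\mathfrak F$. Our necessary conditions therefore apply to it as well.

**Assumption 1** *There is $m\ge0$ such that $x\mapsto(\Phi_1(x,\xi_1),\dots,\Phi_r(x,\xi_r))$ is $m$-monotone for all $\xi_1,\dots,\xi_r\in\Xi$.*

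With $m=0$ this is necessary for a monotone design to exist, since each $\mathfrak M_i$ may consist of one Dirac measure. It is the derivative-free form of condition (b) in [10, Proposition 3]. Integration against $P_1\times\dots\times P_r$ shows that every $\mathbb E_P[\Phi(\cdot,\xi)]$ is then $m$-monotone.

**Assumption 2** *For all $i$ and $x\in U$, the affine hull of $\{\Phi_i(x,\xi):\xi\in\Xi\}$ has dimension $d_i(x)\ge3$.*

Fix $\xi^0\in\Xi$. Let $W_i(x,\xi)\in\mathbb R^n$ be the vector with $\Phi_i(x,\xi)-\Phi_i(x,\xi^0)$ in block $i$ and zeros elsewhere.

**Definition 2** Let $g:U\times\Xi\to\mathbb R$ be locally Lipschitz in $x$ and measurable in $\xi$, with $g(\cdot,\xi^0)=0$. It is a *covariant potential* of $\Phi_i$ if there is $b\in L^\infty_{\rm loc}(U;\mathbb R^n)$ such that, for every $\xi$,

$$W_i(x,\xi)=\nabla_xg(x,\xi)+g(x,\xi)\,b(x)\quad\text{for a.e. }x\in U.\tag{5}$$

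For $r=1$ this is (3) with $a=\Phi(\cdot,\xi^0)$.

*Example 1* Let $\Xi$ be the unit ball of $\mathbb R^3$ and $\xi^0=0$. Consider two players with costs

$$\phi_i(x,\xi)=\tfrac12\|x_i\|^2+\gamma(x_{-i})\,\xi^\top x_i,\qquad \Phi_i=\nabla_{x_i}\phi_i,$$

where $\gamma>0$ is continuously differentiable with Lipschitz constant $\theta<1$. Assumptions 1 and 2 hold with $m=1-\theta$. The function $\gamma(x_2)\xi^\top x_1$ is a covariant potential of $\Phi_1$, with $b=(0,-\nabla\log\gamma(x_2))$, and similarly for $\Phi_2$. For nonconstant $\gamma$, this game violates the separability required in [10, Proposition 3] and in [11].

*Example 2* Let

$$\Phi(x,\xi)=M(\xi)x+q(\xi),\tag{6}$$

and let $\mathcal D$ be the linear span of the affine mappings $\Phi(\cdot,\xi)-\Phi(\cdot,\xi^0)$. For $r=1$, Assumption 2 holds if $\mathcal D$ contains a three-dimensional space of constant mappings. This happens when $q$ can vary in three directions while $M$ stays fixed.

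## 3 Characterization of monotone designs

### 3.1 Sufficient conditions

The idea is to change each worst-case distribution at a suitable point of the segment joining two decisions.

**Lemma 1** *Suppose Assumption 1 holds. Let $x,y\in U$, $h=y-x$ and $P_i,Q_i\in\mathfrak M_i$. If for each $i$ there is $t_i\in[0,1]$ with*

$$(\mathbb E_{Q_i}-\mathbb E_{P_i})\big[h^\top W_i(x+t_ih,\xi)\big]\ge0,\tag{7}$$

*then $h^\top\big(\mathbb E_Q[\Phi(y,\xi)]-\mathbb E_P[\Phi(x,\xi)]\big)\ge m\|h\|^2$.*

*Proof* Follow $h^\top\mathbb E[\Phi(x+th,\xi)]$ as $t$ goes from $0$ to $1$, replacing $P_i$ by $Q_i$ at time $t_i$. By (7), it does not decrease at a replacement. Over an interval of length $\tau$ between replacements, it increases by at least $m\tau\|h\|^2$. □

*Remark 2* If $n_i=1$ and $\phi_i=\Phi_i$, then (7) holds with $t_i=0$ or $t_i=1$ whenever $P_i$ is worst at $x$ and $Q_i$ is worst at $y$. So, under Assumption 1, the componentwise worst cases used in [10, Example 4] and [4] preserve monotonicity. These models have $d_i\le1$.

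**Lemma 2** *Let $b\in L^\infty_{\rm loc}(U;\mathbb R^n)$, $x,y\in U$ and $h=y-x$. There is a continuous $\rho:[0,1]\to(0,\infty)$ such that*

$$\rho(1)g(y)-\rho(0)g(x)=\int_0^1\rho(t)\,h^\top W(x+th)\,dt\tag{8}$$

*for all locally Lipschitz $g$ and continuous $W$ with $W=\nabla g+gb$ a.e.*

*Proof* Let the subscript $\varepsilon$ denote mollification. Along a sequence $\varepsilon\downarrow0$, the bounded functions $t\mapsto h^\top b_\varepsilon(x+th)$ converge weakly\* to some $\eta\in L^\infty(0,1)$, which does not depend on $g$. We have $\nabla g_\varepsilon=W_\varepsilon-(gb)_\varepsilon$. Uniformly on the segment, $g_\varepsilon\to g$, $W_\varepsilon\to W$ and $(gb)_\varepsilon-gb_\varepsilon\to0$. Integrating and passing to the limit, we see that $t\mapsto g(x+th)$ has derivative $h^\top W-\eta g$ a.e. Take $\rho(t)=\exp\int_0^t\eta$. □

**Proposition 1** *Suppose Assumption 1 holds and, for each $i$, there is $\alpha_i:U\to[0,\infty)$ such that*

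$$g_i(x,\xi):=\alpha_i(x)\big(\phi_i(x,\xi)-\phi_i(x,\xi^0)\big)\tag{9}$$

*is a covariant potential of $\Phi_i$. Then $\mathfrak F$ is $m$-monotone for every choice of ambiguity sets.*

*Proof* Let $P_i$ be worst at $x$ and $Q_i$ worst at $y$. Then

$$(\mathbb E_{Q_i}-\mathbb E_{P_i})[g_i(x,\xi)]\le0\le(\mathbb E_{Q_i}-\mathbb E_{P_i})[g_i(y,\xi)].$$

Apply $\mathbb E_{Q_i}-\mathbb E_{P_i}$ to (8) for $g_i(\cdot,\xi)$ and $W_i(\cdot,\xi)$. Fubini's theorem applies, because $h^\top\big(\Phi(x+th,\xi^0)+W_i(x+th,\xi)\big)$ is nondecreasing in $t$ and so lies between its integrable endpoint values. The resulting integral over $t$ is nonnegative. Hence (7) holds for some $t_i$, and Lemma 1 applies. □

### 3.2 Necessary conditions

The next lemma produces a differential equation from a two-point inequality for an arbitrary function.

**Lemma 3** *Let $V\subseteq\mathbb R^n$ be open, let $T:V\to\mathbb R^{k\times n}$ be Lipschitz with $\operatorname{rank}T(x)\ge3$ on $V$, and let $\varphi:V\to\mathbb R^k$ be arbitrary. Suppose that, for some $L$ and all $x,y\in V$,*

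$$\operatorname{dist}\big(T(x)(y-x),\ \mathbb R_+\varphi(y)-\mathbb R_+\varphi(x)\big)\le L\|y-x\|^2.\tag{10}$$

*Then there is exactly one locally Lipschitz $g:V\to\mathbb R^k$ such that $g(x)\in\mathbb R_+\varphi(x)$ for all $x$, and $Dg+gb^\top=T$ a.e. for some $b\in L^\infty_{\rm loc}$. Moreover, $g\ne0$ a.e., so $b$ is unique a.e. At every zero $x$ of $g$, we have $Dg(x)=T(x)$.*

The proof is in the Appendix.

**Theorem 1** *Under Assumptions 1 and 2, the following are equivalent.*

(a) *$\phi$ is a monotone design.*

(b) *$\mathfrak F$ is monotone whenever one $\mathfrak M_i$ is a segment joining two finitely supported distributions and the other ambiguity sets equal $\{\delta_{\xi^0}\}$.*

(c) *For each $i$ there is $\alpha_i\ge0$ such that* (9) *is a covariant potential of $\Phi_i$.*

*When they hold, $\mathfrak F$ is $m$-monotone for all ambiguity sets, and one can take $\alpha_i>0$ if $\phi_i$ is continuous in $x$. If $m>0$, they are also equivalent to:*

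(d) *For all ambiguity sets, all closed convex $X\subseteq U$ with nonempty interior and all $c\in\mathbb R^n$, the inclusion $c\in\mathfrak F(x)+\mathcal N_X(x)$ has at most one solution.*

*Proof* Clearly (a) implies (b). By Proposition 1, (c) implies $m$-monotonicity. Hence it implies (a), and also (d) when $m>0$.

*(b) implies (c).* Fix $i$. By Assumption 2, each point of $U$ lies in an open ball $V$, with closure in $U$, on which the vectors $W_i(x,\xi)$ are linearly independent for three fixed scenarios. Let $\Xi'\subseteq\Xi\setminus\{\xi^0\}$ be any finite set containing these three. Let $T(x)$ have rows $W_i(x,\xi)^\top$ and let $\varphi(x)$ have entries $\phi_i(x,\xi)-\phi_i(x,\xi^0)$, for $\xi\in\Xi'$. The mappings

$$G_P:=\Phi(\cdot,\xi^0)+\mathbb E_P[W_i(\cdot,\xi)],$$

with $P$ supported on $\Xi'\cup\{\xi^0\}$, have a common Lipschitz constant $L_0$ on $V$.

Let $x,y\in V$ and $h=y-x$, and let $v$ be a unit vector with $v^\top\varphi(x)\ge0\ge v^\top\varphi(y)$. Write

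$$\sum_{\xi\in\Xi'}v_\xi(\delta_\xi-\delta_{\xi^0})=\kappa(P-Q)$$

with probability measures $P,Q$ on $\Xi'\cup\{\xi^0\}$ and $0<\kappa\le\|v\|_1$. In the ambiguity set $[P,Q]$, the distribution $P$ is worst at $x$ and $Q$ is worst at $y$. By (b), $h^\top(G_Q(y)-G_P(x))\ge0$. Therefore

$$v^\top T(x)h=\kappa\,h^\top(G_P(x)-G_Q(x))\le\kappa\,h^\top(G_Q(y)-G_Q(x))\le|\Xi'|^{1/2}L_0\|h\|^2.$$

These $v$ are exactly the unit vectors in the polar $C^\circ$ of the closed cone $C=\mathbb R_+\varphi(y)-\mathbb R_+\varphi(x)$. Since $\operatorname{dist}(z,C)=\max\{v^\top z:v\in C^\circ,\ \|v\|\le1\}$, we obtain (10).

Lemma 3 gives a pair $(g,b)$ for each $(V,\Xi')$. By uniqueness, enlarging $\Xi'$ changes neither $b$ nor the components of $g$ already constructed. For the same reason, the pairs agree on overlapping balls. Together they define $g_i$ on $U\times\Xi$ satisfying (5). For each $x$, the function $g_i(x,\cdot)$ is a nonnegative multiple of $\phi_i(x,\cdot)-\phi_i(x,\xi^0)$ on every finite set, hence on $\Xi$. This proves (c).

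Suppose that $\phi_i$ is continuous in $x$ and that $g_i(x,\cdot)=0$ at some $x$. Choose $h$ with $T(x)h\ne0$. Since $Dg(x)=T(x)$, the directions of $\varphi(x+\tau h)$ and $\varphi(x-\tau h)$ have opposite limits as $\tau\downarrow0$. Continuity forces $\varphi(x)=0$ for every $\Xi'$, so we may set $\alpha_i(x)=1$. At all other points $\alpha_i$ is already positive.

*(d) implies (a).* Suppose $u\in\mathfrak F(x)$, $w\in\mathfrak F(y)$ and $(u-w)^\top(y-x)>0$. Let $X$ be the convex hull of $x$, $y$ and a small closed ball around their midpoint. The function $z\mapsto(u-w)^\top z$ is minimized over $X$ at $x$ and maximized at $y$. So both points solve the inclusion with $c=(u+w)/2$. □

*Example 3* The theorem fails when $d_i=2$. Let $r=1$, let $U=\{x\in\mathbb R^2:x_2>0\}$, let $\Xi$ be the unit disc with $\xi^0=0$, and let $\Phi(x,\xi)=x+\xi$. Put

$$\phi(x,\xi)=\xi_1s(x)+\xi_2,\qquad s(x)=\begin{cases}x_1/x_2,&x_1\le0,\\ x_1/(x_2+1),&x_1>0.\end{cases}$$

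For each $s_0$, the number $s(x)-s_0$ has the sign of $x_1-s_0x_2-\max\{s_0,0\}$. Consequently, for every $v\in\mathbb R^2$, the inequalities $\phi(x,v)\le0\le\phi(y,v)$ imply $v^\top(y-x)\ge0$. Taking $v=(\mathbb E_Q-\mathbb E_P)[\xi]$ gives (7), so $\phi$ is a monotone design.

The uniqueness argument in Lemma 3 needs only rank two. Thus a covariant potential of the form (9) would equal $\xi^\top x$ for $x_1<0$ and $\xi^\top x+\xi_2$ for $x_1>0$. It could not be continuous.

### 3.3 Uniqueness of the design

We identify vector fields with 1-forms. Thus $dW$ represents the skew-symmetric part of the Jacobian of $W$, and $b\wedge w=0$ means that $b$ and $w$ are linearly dependent. For a finite $\Xi'\subseteq\Xi$ and $v\in\mathbb R^{\Xi'}$, put $g_v=\sum_\xi v_\xi g(\cdot,\xi)$ and $W_v=\sum_\xi v_\xi W_i(\cdot,\xi)$.

**Lemma 4** *Suppose Assumption 2 holds, $(g,b)$ satisfies* (5)*, and $\Xi'$ is finite. For a.e. $x$ and all $v\in\mathbb R^{\Xi'}$,*

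$$g_v(x)=0\quad\Longrightarrow\quad dW_v(x)+b(x)\wedge W_v(x)=0.\tag{11}$$

*Proof* For two scenarios, denote the corresponding functions by $g,W$ and $g',W'$. By (5), $gW'-g'W=g\,dg'-g'\,dg$. The distributional exterior derivative of the right side is $2\,dg\wedge dg'$, as mollification shows. Differentiate the locally Lipschitz left side, and substitute $dg=W-gb$ and $dg'=W'-g'b$. This gives

$$g\,(dW'+b\wedge W')=g'\,(dW+b\wedge W)\quad\text{a.e.}$$

By linearity, we may replace $(g',W')$ by $(g_v,W_v)$, with a null set independent of $v$. Locally, choose the first scenario so that $W\ne0$. Since $\nabla g=0$ a.e. on $\{g=0\}$, equation (5) gives $g\ne0$ a.e., and (11) follows. □

**Proposition 2** *Suppose Assumption 2 holds and $d_i\ge4$ on $U$. If $\Phi_i$ has more than one covariant potential, then $W_i(x,\xi)=\lambda(x)\nabla_xk(x,\xi)$ with a positive, locally Lipschitz $\lambda$ and $k(\cdot,\xi^0)=0$. Its covariant potentials are then exactly the functions $\lambda(x)(k(x,\xi)+c(\xi))$, with $c$ measurable and $c(\xi^0)=0$.*

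*Proof* Let $(g,b)$ and $(\tilde g,\tilde b)$ satisfy (5). Locally choose $\Xi'$ so that $v\mapsto W_v(x)$ has rank at least four. On $\{v:g_v(x)=\tilde g_v(x)=0\}$ its rank is at least two, and (11) gives $(b-\tilde b)\wedge W_v=0$ there. Hence $b=\tilde b$ a.e.

Suppose $f:=g(\cdot,\xi)-\tilde g(\cdot,\xi)$ is not identically zero for some $\xi$. Then $\nabla f+fb=0$, so $f$ has a constant nonzero sign by Lemma 2. With $\lambda=|f|$, equation (5) becomes $W_i=\lambda\nabla_x(g/\lambda)$, which gives both assertions. □

### 3.4 Affine problems and games

**Corollary 1** *Let $r=1$ and let $\Phi$ be given by* (6)*, with every $M(\xi)$ positive semidefinite, not necessarily symmetric. Suppose $\mathcal D$ contains a three-dimensional space of constant mappings. Then a monotone design exists if and only if $M(\xi)-M(\xi)^\top$ does not depend on $\xi$. In that case, a function $\phi$ continuous in $x$ is a monotone design if and only if*

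$$\phi(x,\xi)=\gamma(x)\big(\tfrac12x^\top M(\xi)x+q(\xi)^\top x+c(\xi)\big)+\beta(x)\tag{12}$$

*for some functions $\gamma>0$, $\beta$ and $c$.*

*Proof* Given a monotone design, take $(g,b)$ from Theorem 1. Choose a finite $\Xi'$ and a three-dimensional space of vectors $v$ on which $v\mapsto W_v$ is injective and every $W_v$ is constant in $x$. For a.e. $x$, (11) gives $b(x)\wedge W_v=0$ on a subspace of dimension at least two. Thus $b=0$, and

$$\nabla_xg(x,\xi)=(M(\xi)-M(\xi^0))x+q(\xi)-q(\xi^0).$$

So $M(\xi)-M(\xi^0)$ is symmetric. If $\phi$ is continuous in $x$, integration and (9) with $\alpha>0$ give (12). Conversely, if these differences are symmetric, then (12) satisfies Proposition 1 with $b=0$. □

Under these hypotheses, arbitrarily small uncertainty in the skew-symmetric part excludes every design, however strongly monotone the scenarios are.

**Corollary 2** *Let $U=U_1\times\dots\times U_r$. Suppose each $\phi_i$ is continuously differentiable in $x$ and, at every $x$, nonconstant in $\xi$. Suppose the mappings $\Phi_i=\nabla_{x_i}\phi_i$ satisfy Assumptions 1 and 2. Then the game is monotone for all ambiguity sets if and only if*

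$$\phi_i(x,\xi)=\gamma_i(x)\,k_i(x_i,\xi)+\beta_i(x),\qquad\gamma_i>0,\quad i=1,\dots,r.\tag{13}$$

*Proof* Put $\varphi=\phi_i-\phi_i(\cdot,\xi^0)$ and fix $\bar x_{-i}$. Suppose $g=\alpha\varphi$ is a covariant potential. Locally $\alpha$ is a quotient $g(\cdot,\xi)/\varphi(\cdot,\xi)$, so it is locally Lipschitz. Block $i$ of (5) reads

$$(1-\alpha)\nabla_{x_i}\varphi(x,\xi)=\varphi(x,\xi)\,(\nabla_{x_i}\alpha+\alpha b_i),$$

where $b_i$ is block $i$ of $b$. The right side stays in one line as $\xi$ varies, so Assumption 2 forces $\alpha=1$. Along the segment from $(x_i,\bar x_{-i})$ to $x$ we have $h^\top W_i=0$. By Lemma 2, $\varphi(x,\cdot)$ is a positive multiple of $\varphi(x_i,\bar x_{-i},\cdot)$, which is (13).

Conversely, given (13), normalize $\gamma_i(x_i,\bar x_{-i})=1$. Locally $\gamma_i(x)=\varphi(x,\xi)/\varphi(x_i,\bar x_{-i},\xi)$, so $\gamma_i$ is continuously differentiable. Then $\varphi$ satisfies (5) with $b_i=0$ and $b_{-i}=-\nabla_{x_{-i}}\log\gamma_i$. □

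This field $b$ is a gradient only if $\gamma_i$ is a product of a function of $x_i$ and a function of $x_{-i}$. Thus the term $gb$ in (5) cannot in general be absorbed into a scalar factor.

## 4 Polyhedral ambiguity sets and discretization

We now fix the ambiguity sets and allow $\phi$ to depend on them. Suppose each $\mathfrak M_i$ is the convex hull of finitely many distributions. Let $G_1,\dots,G_J$ be the distinct mappings $\mathbb E_P[\Phi(\cdot,\xi)]$ obtained when every $P_i$ is a vertex. We write $\mathcal H^{n-1}$ for Hausdorff measure. In $\mathbb R^3$, the form $W\wedge dW$ corresponds to $W^\top\operatorname{curl}W$.

**Lemma 5** *Let $W:U\to\mathbb R^n$ be continuously differentiable and let $Z$ be closed in $U$. Suppose that, locally,*

$$|W(x)^\top(y-x)|\le C\|y-x\|^2,\qquad x,y\in Z.\tag{14}$$

*Then $W\wedge dW=0$ at $\mathcal H^{n-1}$-almost every point of $Z$.*

This is a variant of Balogh's theorem on characteristic sets of $C^{1,1}$ hypersurfaces [3]. A proof is included in the Appendix.

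**Theorem 2** *Suppose each difference $W=G_k-G_l$, $k\ne l$, satisfies one of the following:*

(i) *$W$ is continuously differentiable, and $W\wedge dW\ne0$ outside an $\mathcal H^{n-1}$-null set;*

(ii) *$W$ is affine, with a nonsymmetric matrix of rank at least three.*

*Then, for any $\phi$, if $\mathfrak F$ is monotone on $U$, there is $k$ such that $\mathfrak F(x)=\{G_k(x)\}$ for all $x\in U$.*

*Proof* Let $A_k$ be the closure in $U$ of $\{x:G_k(x)\in\mathfrak F(x)\}$. Each maximum in (4) is attained at a vertex, so the $A_k$ cover $U$. Monotonicity and continuity give

$$(G_l(y)-G_k(x))^\top(y-x)\ge0,\qquad x\in A_k,\ y\in A_l.$$

Fix $k\ne l$, and put $Z=A_k\cap A_l$ and $W=G_k-G_l$. For $x,y\in Z$ we get $W(x)^\top(y-x)\le(G_l(y)-G_l(x))^\top(y-x)$. Exchanging $k$ and $l$ gives the opposite bound, so (14) holds.

We claim that $\mathcal H^{n-1}(Z)=0$. In case (i) this follows from Lemma 5. In case (ii), $dW$ is a nonzero constant 2-form, so $\{w:w\wedge dW=0\}$ has dimension at most two. By Lemma 5 and the rank condition, almost all of $Z$ lies in a proper affine subspace. If $Z$ is not null, this subspace is a hyperplane $H$, and (14) forces $W(x)$ to be normal to $H$ at every density point of $Z\cap H$ in $H$. But the points where $W(x)$ belongs to a given line lie in an affine subspace of codimension at least two. This contradiction proves the claim.

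The union of the sets $A_k\cap A_l$ is therefore closed in $U$ and $\mathcal H^{n-1}$-null. Its complement is dense. It is also connected, because almost every small translate of a segment in $U$ misses the union. The $A_k$ partition this complement into finitely many relatively closed sets, so $A_k=U$ for some $k$.

For $u\in\mathfrak F(x)$ we now have $(G_k(y)-u)^\top(y-x)\ge0$ for all $y\in U$. Letting $y\to x$ along each direction gives $u=G_k(x)$. □

Consider an iid sample $\xi^1,\dots,\xi^N$ and the sets $\mathfrak M_i=\{\sum_jp_j\delta_{\xi^j}:p\in\mathcal P_i\}$, where $\mathcal P_i$ is a polytope of probability vectors that does not depend on the sample. The SAA for any spectral risk measure, including the Average Value-at-Risk, has this form [10, Remark 6].

**Corollary 3** *Let $\Phi$ be given by* (6)*, with all $n_i\ge3$. Suppose either that $r=1$ and $M(\xi)$ has a Lebesgue density, or that $r\ge2$ and the off-diagonal blocks of $M(\xi)$ have a joint Lebesgue density. Then the following holds with probability one. For every $\phi$, even one depending on the sample, and every open convex set on which $\mathfrak F$ is monotone, $\mathfrak F$ coincides on that set with $\mathbb E_P[\Phi(\cdot,\xi)]$ for one fixed $P$.*

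*Proof* For two distinct tuples of vertices, block row $i$ of the difference matrix is $\sum_jc^i_jM_i(\xi^j)$, where the vectors $c^i$ are deterministic and some $c^i\ne0$. If $r=1$, this matrix has a density, so it is almost surely nonsingular and nonsymmetric.

If $r\ge2$, take $l\ne i$. Block $(i,l)$ has a density, so its rank is almost surely at least three. Its difference from the transpose of block $(l,i)$ is a nonzero linear function of an absolutely continuous random vector, so it is almost surely nonzero. Thus (ii) holds almost surely for all of the finitely many pairs. □

## 5 Complementarity problems and a fixed feasible set

Condition (d) of Theorem 1 varies both $X$ and $c$. We now fix $X$, set $c=0$, and ask only that there be at most one solution for each ambiguity set. Let $r=1$ and $U=\mathbb R^n$, and let $\Phi$ be given by (6). The subscript $P$ denotes expectation under $P$.

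**Theorem 3** (a) *Let $X$ be a closed convex cone and $M(\xi)=M_0+s(\xi)M_1$ with scalar measurable $s$. Suppose $h^\top M(\xi)h\ge m\|h\|^2$ with $m>0$, $\|M(\xi)\|\le\Lambda$ and $\|q(\xi)\|\le\bar q$, for all $h$ and $\xi$. Put*

$$\phi(x,\xi)=x^\top\Phi(x,\xi)+\kappa\,s(\xi),\qquad\kappa>\Lambda\|M_1\|\bar q^{\,2}/m^3.\tag{15}$$

*Then the DRVI has at most one solution for every ambiguity set.*

(b) *Let $X$ be closed and convex, let $\Xi$ be finite, and let $\bar x$ solve* (1) *for a distribution $\bar P$ of full support. Let $S$ be a three-dimensional subspace with $\bar x+y\in X$ for all small $y\in S$. Suppose there is a two-dimensional space $\mathcal K$ of skew-symmetric matrices with range in $S$ such that $\mathcal D$ contains*

$$x\mapsto M_{\bar P}\big(K(x-\bar x)-z\big)\qquad\text{for all }K\in\mathcal K,\ z\in S.\tag{16}$$

*Then, for every function $\phi$, there are segments $\mathfrak M$ arbitrarily close to $\{\bar P\}$ for which the DRVI has two distinct solutions.*

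*Proof* (a) Let $(x,P)$ and $(y,Q)$ satisfy (1)–(2), and put $h=x-y$ and $\delta=s_P-s_Q$. The vectors $\Phi_P(x)$ and $\Phi_Q(y)$ lie in the dual cone of $X$, and $x^\top\Phi_P(x)=y^\top\Phi_Q(y)=0$. In particular, $\|x\|,\|y\|\le R:=\bar q/m$. Optimality of $P$ at $x$ and of $Q$ at $y$ gives

$$\kappa\delta\ge x^\top\Phi_Q(x)\ge x^\top M_Qh,\qquad-\kappa\delta\ge y^\top\Phi_P(y)\ge-y^\top M_Ph.$$

Hence $\kappa|\delta|\le R\Lambda\|h\|$. Adding the two inequalities, we get

$$0\ge h^\top M_Qh-\delta\,y^\top M_1h\ge\big(m-R^2\Lambda\|M_1\|/\kappa\big)\|h\|^2,$$

and so $h=0$.

(b) By (16), there are signed measures $u(z)$ and $v(K)$ of total mass zero, linear in $z\in S$ and $K\in\mathcal K$, such that

$$\int\Phi(x,\xi)\,du(z)=-M_{\bar P}z,\qquad\int\Phi(x,\xi)\,dv(K)=M_{\bar P}K(x-\bar x).$$

For small $z$ and $K$, the measures $P^\pm(z):=\bar P+u(z)\pm v(K)$ are probability measures close to $\bar P$, and

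$$\Phi_{P^\pm(z)}(\bar x+y)=\Phi_{\bar P}(\bar x)+M_{\bar P}\big((I\pm K)y-z\big).$$

Every vector of $\mathcal N_X(\bar x)$ is orthogonal to $S$, and so belongs to $\mathcal N_X(\bar x+y)$ for small $y\in S$. For such $y$, the point $\bar x+y$ therefore solves (1) under $P^\pm(z)$ whenever $(I\pm K)y=z$.

On $S$, the matrices in $\mathcal K$ act as cross products $y\mapsto\omega\times y$, with $\omega$ ranging over a plane. Choose a small $y_0\ne0$ in $S$ normal to this plane. Since $\dim\mathcal K=2$, there is $K\ne0$ in $\mathcal K$ with

$$\int\phi(\bar x+y_0,\xi)\,dv(K)=0.$$

Rescale $K$ so that $\|\omega\|=\tan(\pi/N)$ for a large integer $N$. On $S$, the matrix $O=(I-K)^{-1}(I+K)$ is the rotation about $\omega$ through the angle $2\pi/N$. Put

$$y_j=O^jy_0,\qquad\sigma_j=\int\phi(\bar x+y_j,\xi)\,dv(K).$$

Then $\sigma_0=\sigma_N=0$, so $\sigma_j\ge0\ge\sigma_{j+1}$ for some $0\le j<N$. Set $z=(I+K)y_j=(I-K)y_{j+1}$ and $\mathfrak M=[P^-(z),P^+(z)]$. The distribution $P^+(z)$ is worst at $\bar x+y_j$, and $P^-(z)$ is worst at $\bar x+y_{j+1}$. These two distinct points solve the DRVI. □

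For $X=\mathbb R^n_+$, part (b) applies whenever $\bar x$ has at least three positive components and the data $(M(\xi),q(\xi))$ affinely span $\mathbb R^{n\times n}\times\mathbb R^n$. Far fewer scenarios can suffice.

*Example 4* Let $X=\mathbb R^3_+$, $e=(1,1,1)^\top$ and

$$\Phi(x,\xi)=x-e+(\xi_1,\xi_2,0)^\top\times(x-e)-(\xi_3,\xi_4,\xi_5)^\top.$$

Let $\Xi$ consist of the six points $\varepsilon e^1,\dots,\varepsilon e^5$ and $-\varepsilon(e^1+\dots+e^5)$, where $e^1,\dots,e^5$ is the standard basis of $\mathbb R^5$ and $\varepsilon>0$. Every scenario matrix has symmetric part $I$. Theorem 3(b) applies with $\bar P$ uniform and $\bar x=e$. Thus no $\phi$ gives uniqueness for all ambiguity sets, however small $\varepsilon$ is.

If $\xi_2$ is replaced by zero in $\Phi$, then (15) gives uniqueness. By Corollary 1, there is still no monotone design.

## 6 Concluding remarks

Under Assumptions 1 and 2, monotonicity for all ambiguity sets holds exactly when the normalized $\phi_i$ are covariant potentials. Such potentials may fail to exist. When they exist and $d_i\ge4$, they are unique up to at most one constant per scenario. Theorems 2 and 3(b) show that obstructions persist for a single polyhedral ambiguity set and for a single feasible set.

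We have not classified the designs with $d_i\le2$, nor those that work for one fixed strictly convex ambiguity set. Theorem 3(a) shows that uniqueness on a fixed cone is strictly weaker than monotonicity. A full description of the designs with that weaker property is left open.

## 7 Appendix

The first proof is an approximate, variable-coefficient form of a classical argument: a mapping that sends every segment to a parallel segment is a homothety or a translation (cf. [2, Chapter II]).

**Proof of Lemma 3.** We begin with uniqueness. On $\{g=0\}$ we have $Dg=0$ a.e., while $T\ne0$. So this set is null. If $g$ and $\tilde g$ both have the stated properties, then on an open set of full measure $\tilde g=\theta g\ne0$ with $\theta$ locally Lipschitz. Let $\pi_x$ be the orthogonal projection onto $\varphi(x)^\perp$. Almost everywhere,

$$\pi_xT=\pi_xD\tilde g=\theta\,\pi_xDg=\theta\,\pi_xT.$$

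Since $\operatorname{rank}T\ge2$, we get $\theta=1$, and $g=\tilde g$ by continuity.

It now suffices to construct $g$ near a given point. There, the third singular value of $T$ is at least $1/\Lambda$ for some $\Lambda$. So for each $x$ there is a three-dimensional subspace $S_x\subseteq\mathbb R^k$ whose unit vectors have the form $T(x)h$ with $\|h\|\le\Lambda$. By (10), we can fix, for every ordered pair, vectors $p(x,y)\in\mathbb R_+\varphi(x)$ and $p'(x,y)\in\mathbb R_+\varphi(y)$ with

$$p'(x,y)-p(x,y)=T(x)(y-x)+O(\|y-x\|^2).\tag{A1}$$

Below, $t>0$ is small. All implied constants depend only on $L$, $\Lambda$, and the local bound and Lipschitz constant of $T$. Write $w\sim_tw'$ if $w'=(1+O(t))w+O(t^2)$, where the factor $1+O(t)$ is a scalar. This relation is symmetric and transitive, up to a change of constants.

Call $y$ a *$t$-probe* of $x$ if

$$\|y-x\|\le(\Lambda+1)t,\qquad\|\pi_xT(x)(y-x)\|\ge t/2.$$

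Two $t$-probes $y,z$ are *transversal* if the lines spanned by $\pi_xT(x)(y-x)$ and $\pi_xT(x)(z-x)$ meet at an angle of at least $\pi/6$.

*Step 1. For transversal $t$-probes $y,z$ of $x$,*

$$p(x,y)\sim_tp(x,z),\qquad p(x,y)\sim_tp(y,z)-T(x)(y-x).\tag{A2}$$

Put $u=p'(x,y)-p(x,y)$ and $w=p'(x,z)-p(x,z)$. By (A1), both are $O(t)$. Their projections $\pi_xu$ and $\pi_xw$ have length at least $t/3$ and span lines at an angle of at least $\pi/7$. In particular, $p'(x,y)$ and $p'(x,z)$ are nonzero. Hence $p(y,z)=s\,p'(x,y)$ and $p'(y,z)=s'p'(x,z)$ for some scalars $s,s'$. Now (A1) for the pair $(y,z)$ gives

$$s'\big(p(x,z)+w\big)-s\big(p(x,y)+u\big)=w-u+O(t^2).$$

Applying $\pi_x$, we get $(s'-1)\pi_xw-(s-1)\pi_xu=O(t^2)$, so $s,s'=1+O(t)$. Substituting back gives $s'p(x,z)-s\,p(x,y)=O(t^2)$. Also,

$$p(y,z)=s\,p(x,y)+su=s\,p(x,y)+T(x)(y-x)+O(t^2).$$

This proves (A2).

*Step 2. There is $g(x)\in\mathbb R_+\varphi(x)$ such that*

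$$g(x)\sim_tp(x,y)\quad\text{for every small }t\text{ and every }t\text{-probe }y\text{ of }x.\tag{A3}$$

The space $S_x\cap\varphi(x)^\perp$ contains a plane. Given two lines in $\mathbb R^k$, some unit vector of this plane makes an angle of at least $\pi/4$ with both. So any two $t$-probes are transversal to a common third one. By Step 1, $p(x,y)\sim_tp(x,z)$ for all $t$-probes $y,z$.

Fix $h$ with $\|h\|\le\Lambda$ such that $T(x)h$ is a unit vector of this plane. The point $x+\tau h$ is a $t$-probe for $t/2\le\tau\le t$. Iterate over the scales $2^{-j}t$. The multiplicative errors $O(2^{-j}t)$ and the additive errors $O(4^{-j}t^2)$ are summable, so

$$p(x,x+\tau h)\sim_tp(x,x+th)\qquad\text{uniformly in }0<\tau\le t.$$

Thus $p(x,x+\tau h)$ is bounded, and then Cauchy, as $\tau\downarrow0$. Its limit $g(x)$ satisfies (A3).

*Step 3. For $x,x'$ near the given point,*

$$g(x')=\big(1+O(\|x'-x\|)\big)g(x)+T(x)(x'-x)+O(\|x'-x\|^2).\tag{A4}$$

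Choose a plane $\Pi\subset S_x$ making an angle of at least $\pi/4$ with each nonzero vector among $\varphi(x)$ and $\varphi(x')$. To obtain it, take two lines in $S_x$ containing the orthogonal projections of these vectors, and let the normal of $\Pi$ bisect the smaller angle between the lines.

Let $e_1,e_2$ be an orthonormal basis of $\Pi$. Under either $\pi_x$ or $\pi_{x'}$, their images have length at least $1/\sqrt2$ and Gram determinant at least $1/2$. So the images span lines at an angle of at least $\pi/4$.

Write $e_j=T(x)h_j$ with $\|h_j\|\le\Lambda$, and put

$$t=C_0\|x'-x\|,\qquad y_j=x+th_j,\quad j=1,2.$$

Then $T(x')(y_j-x')=te_j+O(t/C_0+t^2)$. For a sufficiently large fixed $C_0\ge1$, the points $y_1,y_2$ are therefore transversal $t$-probes of both $x$ and $x'$. By (A2) and (A3),

$$g(x)\sim_tp(y_1,y_2)-T(x)(y_1-x),\qquad g(x')\sim_tp(y_1,y_2)-T(x')(y_1-x').$$

The second right side minus the first is $T(x)(x'-x)+O(t^2)$. This gives (A4).

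Fixing $x$ in (A4) shows that $g$ is locally bounded, and then (A4) shows that it is locally Lipschitz. It also gives $Dg(x)=T(x)$ at every zero of $g$. At any point of differentiability, $(T(x)-Dg(x))h$ is a multiple of $g(x)$ with coefficient $O(\|h\|)$. Define $b=(T-Dg)^\top g/\|g\|^2$ at those points of differentiability where $g\ne0$, and $b=0$ elsewhere. Then $b$ is measurable and locally bounded, and $Dg+gb^\top=T$ a.e. □

**Proof of Lemma 5.** There is nothing to prove where $W=0$. After relabeling coordinates, work in a small closed ball $B$ on which the last component $W^n$ does not vanish. Write $x=(x',x_n)$ and $p=-(W^1,\dots,W^{n-1})/W^n$. By (14),

$$|y_n-x_n-p(x)^\top(y'-x')|\le C'\|y-x\|^2,\qquad x,y\in Z\cap B.$$

If $B$ is small enough, this implies $|y_n-x_n|\le C''\|y'-x'\|$. Thus $Z\cap B$ is the graph of a Lipschitz function $u$ on a compact set $A\subset\mathbb R^{n-1}$. The field $\tilde p(x')=p(x',u(x'))$ is Lipschitz on $A$, and

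$$|u(y')-u(x')-\tilde p(x')^\top(y'-x')|=O(\|y'-x'\|^2),\qquad x',y'\in A.$$

Under these two conditions, Whitney's extension theorem [9, Chapter VI, Theorem 4] extends $u$ to a function on $\mathbb R^{n-1}$ whose gradient is Lipschitz and equals $\tilde p$ on $A$.

The locally Lipschitz mappings $\nabla u$ and $p(\cdot,u(\cdot))$ agree on $A$, so their derivatives agree a.e. on $A$. The Hessian of $u$ is symmetric a.e. Hence

$$\partial_jp_k+p_j\partial_np_k=\partial_kp_j+p_k\partial_np_j,\qquad j,k<n,$$

at $(x',u(x'))$ for a.e. $x'\in A$. These identities say that $\vartheta\wedge d\vartheta=0$ for $\vartheta=dx_n-\sum_kp_k\,dx_k=W/W^n$. Finally, $W\wedge dW=(W^n)^2\,\vartheta\wedge d\vartheta$, and a Lipschitz graph over a null set is $\mathcal H^{n-1}$-null. Countably many such balls cover $Z\cap\{W\ne0\}$. □
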